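\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\title[Delete and Descend]{Delete and Descend: Sharp Laws for the Variance of Influence at All Deletion Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Supervised learning, data purification, influence, rounding, unimodality}

\begin{abstract}
This article determines how the variance of the influence between training points responds when $s$ of $n$ points are deleted. Huang, Mortveit and Reidys state that, for convex losses and bounded $s$, it falls on average by the fraction $2s/(n-2)$. We show that the sign has to be reversed, and prove the corrected law, with its next term, for all $s$ up to $n-O(1)$ and without convexity. We then establish descent by a different method. At any smooth nondegenerate minimum, some deletion lowers the variance of the retrained model by at least $\Gamma s/(n(n-s))-O((n-s)^{-2})$, where $\Gamma\ge0$ is the excess of squared self-influence over squared pairwise influence. An example attains this bound for every $s$. For least squares with unimodal noise, a local search reduces the variance by the factor $(1-s/n)^{4-o(1)}$, and the exponent is optimal. A similar power law holds for mixtures.
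\end{abstract}
\maketitle

\section{Introduction}\label{S:intro}

Training sets are often assembled from several sources, and a single model may fit none of these sources well. One remedy is to measure the disagreement within the data and to discard points until it is small. Can such a measure always be lowered, and by how much?

A natural measure comes from influence, which was developed as a regression diagnostic~\cite{CW} and later brought into machine learning~\cite{KL}. Consider a sample $Z$ of size $n$, a parameter $\theta\in\R^m$, and the losses
\[
f_Z(\theta)=\frac1n\sum_{z\in Z}L(z,\theta),\qquad
u_\epsilon(\theta)=f_Z(\theta)+\sum_{z\in Z}\epsilon_zL(z,\theta).
\]
The influence of $z$ on $z'$ is $\partial_{\epsilon_z}L(z',\hat\theta_\epsilon)$, where $\hat\theta_\epsilon$ minimizes $u_\epsilon$. At $\epsilon=0$ and for a uniformly chosen pair of distinct points, this is a random variable $X$. Setting $\epsilon_z=-1/n$ on a set $M$ deletes $M$, and gives a random variable $X_M$ on the remaining pairs.

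Huang, Mortveit and Reidys~\cite{HMR} proposed the variance $\V[X]$ as a measure of heterogeneity. Their main result, \cite[Theorem~2]{HMR}, states that for convex losses and bounded $s$
\begin{equation}\label{E:HMR}
\V[X]-\binom ns^{-1}\sum_{|M|=s}\V[X_M]=\frac{2s}{n-2}\V[X]+O(n^{-2}).
\end{equation}
They infer that some deletion lowers the variance by this amount \cite[Corollary~1]{HMR}, and they point out that their expansion does not reach deletions of size proportional to $n$.

\medskip

Equation~\eqref{E:HMR} must be corrected before it can be extended. The proof of \cite[Lemma~6]{HMR} arrives at $\nabla L(z')^TH^{-1}\nabla L(z)$, with $H$ the Hessian, and identifies this with the influence. By \cite[Lemma~3]{HMR} it is the negative of the influence. In fact the average variance \emph{rises} by the stated amount. The rise is an effect of normalization, since the retained weights sum to $1-s/n$, and it disappears to first order when they are rescaled to sum to one. In neither convention does averaging guarantee a descent.

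We prove four theorems. Theorem~\ref{T:average} is the corrected law, for all moments and all deletion sizes, with its next term. Theorem~\ref{T:descent}, our main result, restores the existence of a descent in the rescaled convention and quantifies it. Neither theorem assumes convexity or any distribution for the data. Theorem~\ref{T:sharp} shows that the guaranteed descent is optimal at every deletion size, and that \cite[Corollary~1]{HMR} fails in both conventions. Theorem~\ref{T:power} concerns least squares. For unimodal noise it recovers the rate $2s/n$ of~\eqref{E:HMR} as the first-order term of a sharp power law, valid for any fixed fraction of deleted points and attained by an explicit algorithm.

\medskip

Several of our tools have a long history. Expansions in data weights underlie the infinitesimal jackknife, for which~\cite{GJB} gives finite-sample bounds. Theorem~\ref{T:average} is a bias expansion in the tradition of Quenouille~\cite{Q}. First-order scores are used to choose deletions in~\cite{BGM}, and greedy versions of this idea are analyzed in~\cite{HHZM,RMMF}. Such scores guarantee a gain only if they differ between points, whereas Theorem~\ref{T:descent} also applies when all of them vanish. Its proof rounds a vertex of a polytope, a device familiar from discrepancy theory~\cite{BF} and balanced sampling~\cite{DT}.

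Exchange algorithms~\cite{Haw} and iterative trimming~\cite{SS} are established methods for least trimmed squares, where the objective is the residual sum of squares. Theorem~\ref{T:power} applies a search of this type to the moments of influence. It uses the generalization of Khinchine's description of unimodal laws due to Olshen and Savage~\cite{OS}, and it tests stationarity against a dilation, as in Pohozaev's identity.

\medskip

Section~\ref{S:basic} fixes the assumptions. Section~\ref{S:main} states the theorems and their supporting lemmas, Section~\ref{S:appl} specializes them to three model classes, and Section~\ref{S:disc} discusses their scope. All proofs are collected in Section~\ref{S:proofs}.

\section{Some preliminary facts}\label{S:basic}

Samples are indexed families, so points may repeat. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For $M\subset Z$ we put
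\[
s=|M|,\qquad S=Z\setminus M,\qquad N=n-s,\qquad \tau=\frac1N-\frac1n=\frac{s}{n(n-s)}.
\]
We use the following condition with $r=4$ or $r=6$ and a constant $\kappa\ge1$.
\begin{itemize}
\item[$(R_r)$] The point $\hat\theta$ satisfies $\nabla f_Z(\hat\theta)=0$ and $H=\nabla^2f_Z(\hat\theta)\succeq I/\kappa$. On the unit ball about $\hat\theta$, each $L(z,\cdot)$ is of class $C^r$ and its derivatives of orders $1,\dots,r$ have norm at most $\kappa$.
\end{itemize}
This is more smoothness than is stated in~\cite{HMR}, but a Taylor remainder for the influence involves fourth derivatives of $L$, so bounds of this kind are implicit there. Unless stated otherwise, the positive constants $c,C,N_0$ and those in $O(\cdot)$ depend only on $m$, $\kappa$ and the order $k$ of the moment in question.

For $w\in\R^Z$ let $f_w=\sum_zw_zL(z,\cdot)$. Let $w^S$ be the uniform probability vector on $S$, and abbreviate the subscript $w^S$ to $S$. With $a=1/(32\kappa^3)$ we define
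\[
\iota(w)=\bigl|\bigl(\nabla f_w(\hat\theta),\nabla^2f_w(\hat\theta)-H\bigr)\bigr|,\qquad
\Omega=\{w:\|w\|_1<2,\ \iota(w)<a\}.
\]
The set $\Omega$ is open and convex, and
\begin{equation}\label{E:iota}
\iota(w)\le2\kappa\|w-w^Z\|_1.
\end{equation}
Call a function of $w$ \emph{$j$-tame} if it is of class $C^j$ and all its partial derivatives of orders $0,\dots,j$ are $O(1)$. Its Taylor remainders are then controlled by the $\ell^1$-norm of the increment, independently of $n$.

\begin{lemma}\label{L:local}
Assume $(R_r)$ and let $\mathcal B$ be the closed ball of radius $1/(8\kappa^2)$ about $\hat\theta$. For $w\in\Omega$ we have $\nabla^2f_w\succeq I/(2\kappa)$ on $\mathcal B$, and $f_w$ has exactly one critical point $\theta_w$ in $\mathcal B$. With $H_w=\nabla^2f_w(\theta_w)$, the functions
\[
Y_w(z,z')=-\nabla L(z',\theta_w)^TH_w^{-1}\nabla L(z,\theta_w)
\]
are $(r-2)$-tame on $\Omega$.
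\end{lemma}

We call $S$ \emph{regular} if $w^S\in\Omega$. Since $\|w^S-w^Z\|_1=2s/n$, every $S$ is regular when $s\le cn$. For convex losses $\theta_S$ is the global minimizer of $f_S$. We regard $Y_S$ as a random variable on the pairs of distinct points of $S$. It is the influence obtained by retraining on $S$ with the mean loss. Deleting $M$ turns $u_\epsilon$ into $(N/n)f_S$, whose Hessian at $\theta_S$ is $(N/n)H_S$. Implicit differentiation therefore gives
\begin{equation}\label{E:scale}
X=Y_Z,\qquad X_M=\frac nN\,Y_S.
\end{equation}

Finally, define
\[
W_k(w)=\sum_{z,z'}w_zw_{z'}Y_w(z,z')^k,\qquad
\Gamma_k(w)=\sum_zw_zY_w(z,z)^k-W_k(w),
\]
where the double sum includes the diagonal. We write $\Gamma_k$ for $\Gamma_k(w^Z)$.

\begin{lemma}\label{L:diag}
For regular $S$ with $N\ge2$,
\begin{equation}\label{E:diag}
\E[Y_S^k]=W_k(w^S)-\frac{\Gamma_k(w^S)}{N-1},\qquad
\V[Y_S]=\E[Y_S^2]-\frac{\Gamma_1(w^S)^2}{(N-1)^2}.
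\end{equation}
For even $k$ we have $\Gamma_k\ge0$, with equality exactly when the gradients $\nabla L(z,\hat\theta)$, $z\in Z$, all agree up to sign.
\end{lemma}

The identities~\eqref{E:diag} are algebraic. They hold at any minimizer of $f_S$ with invertible Hessian, whether or not $S$ is regular.

\section{Main results}\label{S:main}

Let $\Av$ denote the average over all regular $S$ of size $N$. For $s\le cn$ this is the average in~\eqref{E:HMR}. For larger $s$ some restriction is needed, as $f_S$ may have no minimizer. Let $e_z$ be the unit vector of $z$ and set
\[
(\mathcal AT)(w)=\frac12\sum_zw_z\,D^2T(w)[e_z-w,e_z-w],\qquad
B_k=(\mathcal AW_k)(w^Z)-\Gamma_k.
\]

\begin{theorem}\label{T:average}
Assume $(R_4)$, and let $k\ge1$ and $1\le s\le n-N_0$. All but a fraction $O(\tau/N)$ of the sets of size $N$ are regular, and
\[
\Av\E[X_M^k]=\Bigl(\frac nN\Bigr)^k\bigl(\E[X^k]+O(\tau)\bigr),\qquad
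\Av\V[X_M]=\Bigl(\frac nN\Bigr)^2\bigl(\V[X]+O(\tau)\bigr).
\]
Under $(R_6)$ the two terms $O(\tau)$ equal $\tau B_k+O(\tau/N)$ and $\tau B_2+O(\tau/N)$, respectively.
\end{theorem}

For bounded $s$, the left side of~\eqref{E:HMR} is thus $-\frac{2s}{n-2}\V[X]+O(n^{-2})$. To reach large $s$ we delete one point at a time and expand about the current sample, so that the linear term averages to zero at each step. This gives the following lemma, proved on page~\pageref{P:sample}.

\begin{lemma}\label{L:sample}
For $N\ge N_0$ the fraction of irregular sets is $O(\tau/N)$. If $T$ is $2$-tame on $\Omega$, then $\Av T(w^S)=T(w^Z)+O(\tau)$. If $T$ is $4$-tame, then
\[
\Av T(w^S)=T(w^Z)+\tau(\mathcal AT)(w^Z)+O(\tau/N).
\]
\end{lemma}

We turn to well-chosen deletions. Define the scores $\psi_k(z)=DW_k(w^Z)[e_z-w^Z]$, which sum to zero, and put $\sigma_k^2=\frac1n\sum_z\psi_k(z)^2$.

\begin{theorem}\label{T:descent}
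Assume $(R_4)$, let $k$ be even and let $1\le s\le n-N_0$. There is a regular set $S$ of size $N=n-s$ with
\begin{equation}\label{E:descent}
\E[X^k]-\E[Y_S^k]\ \ge\ \frac{s}{n(n-s)}\,\Gamma_k+c\,\frac sn\,\sigma_k^2-\frac{C}{(n-s)^2}.
\end{equation}
If $s\le cn$, the best deletion satisfies
\begin{equation}\label{E:relax}
\min_{|S|=N}\E[Y_S^k]=\min_w\Bigl(W_k(w)-\frac{\Gamma_k(w)}{N-1}\Bigr)+O(n^{-2}),
\end{equation}
where $w$ runs over the probability vectors with entries at most $1/N$. For $k=2$, both statements also hold with variances in place of second moments.
\end{theorem}

The mechanism is visible in~\eqref{E:diag}. The diagonal is excluded from the pairs, and its share grows as the sample shrinks. If $S$ reproduces $Z$ closely enough, we gain $\tau\Gamma_k$. A random $S$ may lose more than this through $W_k$, and a rounding error of order $1/N$ would also erase the gain. The next lemma, proved on page~\pageref{P:round}, has a one-sided error of order $N^{-2}$.

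\begin{lemma}\label{L:round}
Assume $(R_4)$ and $N\ge N_0$. Let $w$ be a probability vector with $\iota(w)\le a/2$ and entries at most $1/N$. Then some regular $S$ of size $N$ satisfies
\[
W_k(w^S)\le W_k(w)+CN^{-2},\qquad
|\Gamma_k(w^S)-\Gamma_k(w)|+|\theta_S-\theta_w|\le C/N.
\]
\end{lemma}

\begin{corollary}\label{C:descent}
Assume $(R_4)$ and that the gradients $\nabla L(z,\hat\theta)$ do not all agree up to sign. Put $s_0=C(1+1/\Gamma_2)$. For every $s$ with $s_0\le s\le n-s_0$, some deletion of $s$ points gives $\V[Y_S]<\V[X]$.
\end{corollary}

To show optimality we use the multiclass exponential loss of~\cite{ZZRH} with constant predictors. Let $m\ge2$ and $K=m+1$, and identify $\R^m$ isometrically with $\{\theta\in\R^K:\sum_i\theta_i=0\}$. The \emph{balanced sample} has $n/K$ points in each of $K$ classes, and a point of class $i$ has loss $e^{-\theta_i}$. This loss is convex, and $(R_6)$ holds at $\hat\theta=0$ with $\kappa$ independent of $n$.

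\begin{theorem}\label{T:sharp}
The balanced sample has $\V[X]=m+O(1/n)$ and $\Gamma_2=m(m-1)$. Let $S$ be any proper subset for which $f_S$ has a minimizer.
\begin{enumerate}
\item[(a)] For even $k$ we have $\E[X^k]-\E[Y_S^k]\le\tau\Gamma_k+CN^{-2}$. Likewise $\V[X]-\V[Y_S]\le\tau\Gamma_2+CN^{-2}$.
\item[(b)] If $N\ge N_0$, then $\V[X_M]>\V[X]$.
\item[(c)] If $s\le K/2$ and $n$ is large, then $\V[Y_S]>\V[X]$. For $s=1$ the difference is $m^2n^{-2}+O(n^{-3})$.
\end{enumerate}
\end{theorem}

By (a), the first term of~\eqref{E:descent} cannot be improved. By (c), Corollary~\ref{C:descent} needs a lower bound on $s$, and the error $O(\tau)$ in Theorem~\ref{T:average} is attained.

A faster descent therefore requires information about the data. Consider least squares, $L((x,y),\theta)=\frac12|y-\theta x|^2$, where $x,y$ are vectors and $\theta$ is a matrix. For $d>0$ we impose the following condition on the law $P$ of $(x,y)$.
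\begin{itemize}
\item[$(U_d)$] All moments of $P$ are finite, and $P(v^Tx=0)=0$ for every $v\ne0$. For some $\theta^*$, the pair $(x,y)$ is distributed as $(x,\theta^*x+U^{1/d}R)$, where $R\ne0$ almost surely and $U$ is uniform on $(0,1)$ and independent of $(x,R)$.
\end{itemize}
Thus the noise, given $x$, is $d$-unimodal in the sense of~\cite{OS}. A \emph{move} deletes one point from $S$ or returns one deleted point to it.

\begin{theorem}\label{T:power}
Let $Z$ consist of $n$ independent points from a law satisfying $(U_d)$. Let $T(S)=\E[Y_S^k]$ with $k$ even, or $T(S)=\V[Y_S]$ with $k=2$. Fix $\delta,\alpha\in(0,1)$. There is a constant $C$, independent of $n$, such that for large $n$ the following holds with probability at least $1-\alpha$.

For every $\zeta\in[Cn^{-1/2},2k/d]$ and every $S\subset Z$ with $|S|\ge\delta n$, some move lowers
\[
\Phi(S)=\log T(S)-(2k/d-\zeta)\log|S|
\]
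by at least $\zeta/(Cn)$. The search that starts at $Z$ and always makes the best move visits, within $Cn/\zeta$ moves and for every $s\le(1-\delta)n$, a set $S$ of size $n-s$ with
\begin{equation}\label{E:power}
T(S)\le(1-s/n)^{2k/d-\zeta}\,T(Z).
\end{equation}
Moreover, for each integer $d\ge1$ there is a law satisfying $(U_d)$ for which $\V[Y_S]\ge\bigl((|S|/n)^{4/d}-o(1)\bigr)\V[X]$ in probability, uniformly over $|S|\ge\delta n$.
\end{theorem}

The proof, on page~\pageref{P:power}, runs as follows. If no move helps, then $S$ is nearly a sublevel set of a polynomial score. Dilating the noise by $t$ multiplies $W_k$ by $t^{2k}$, which fixes the mean radial derivative of this score on $S$. Integration along rays shows that a sublevel set cannot have so large a mean.

\section{Applications}\label{S:appl}

\subsection{Multinomial logistic regression}
This is the model used for purification in~\cite{HMR}. Suppose the features are bounded and $L$ includes a fixed ridge penalty. Then $f_Z(\hat\theta)\le f_Z(0)$ bounds $\hat\theta$, so $(R_6)$ holds with one $\kappa$ for all samples and labelings. Theorems~\ref{T:average} and~\ref{T:descent} therefore apply to every such training set.

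\subsection{Regression with one distribution}
Let $y$ be scalar, and suppose that, given $x$, it has a unimodal density with mode $\theta^*x$. The density may be skewed and may vary with $x$. Khinchine's theorem says that a real law with mode zero is that of $UR$, with $U$ uniform and independent of $R$; see~\cite{OS}. Under the moment and design conditions we thus have $(U_1)$, and~\eqref{E:scale} and~\eqref{E:power} give
\[
\V[Y_S]\le(1-s/n)^{4-C/\sqrt n}\,\V[X],\qquad
\V[X_M]\le(1-s/n)^{2-C/\sqrt n}\,\V[X]
\]
for all $s\le(1-\delta)n$. For $s=o(n)$ the second bound is a descent of $(2-o(1))\frac sn\V[X]$, the rate asserted in~\cite{HMR}.

\subsection{Regression with several distributions}
A power law persists for mixtures. The search needs the exponent, but not the components or their number.

\begin{corollary}\label{C:mix}
Suppose that $x$ satisfies the moment and design conditions in $(U_d)$. Given $x$, let $y$ follow a finite mixture of normal laws with means $\phi_j(x)$ and standard deviations $\nu_j>0$, with weights that may depend on $x$. If $|\phi_j(x)-\theta^*x|\le\Delta\nu_j$ for all $j$ and $x$, then Theorem~\ref{T:power} applies with $d=1+\Delta^2/4$. The exponent for the variance is $16/(4+\Delta^2)-\zeta$.
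\end{corollary}

\section{Discussion}\label{S:disc}

The two positive terms in~\eqref{E:descent} have different meanings. The term with $\sigma_k^2$ reflects a change in the composition of the data. The term with $\Gamma_k$ does not: Lemma~\ref{L:round} with $w=w^Z$ achieves it while moving the model by only $O(1/N)$. A drop of order $\tau$ is therefore no evidence of purification. The loss matters as well. In Theorem~\ref{T:sharp} the equal mixture minimizes $W_2$, while in the experiments of~\cite{HMR} equal mixtures maximize the variance. Our results do not contradict those experiments, and they make no claim about test accuracy.

Three questions remain open. Our constants depend on $m$, so dimensions comparable to $n$ are not covered. The search in Theorem~\ref{T:power} may return deleted points, and we do not know whether deletions alone achieve the same exponent. Finally, we have no sharp power law for classification, where the dilation symmetry is missing.

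\section{Proofs}\label{S:proofs}

\subsection{Proofs of basic facts}

\begin{proof}[Proof of Lemma~\ref{L:local}]
Let $\rho=1/(8\kappa^2)$. On $\mathcal B$ we have $|\nabla^2f_w-H|\le a+2\kappa\rho\le1/(2\kappa)$, which gives the Hessian bound. On the boundary of $\mathcal B$,
\[
\nabla f_w(\theta)\cdot(\theta-\hat\theta)\ge\rho^2/(2\kappa)-a\rho>0.
\]
The minimum over $\mathcal B$ is thus interior, and by strict convexity it is the only critical point. The implicit function theorem gives
\begin{equation}\label{E:ift}
\partial_{w_z}\theta_w=-H_w^{-1}\nabla L(z,\theta_w).
\end{equation}
Tameness is preserved by products and by composition with maps having bounded derivatives. As $\|w\|_1<2$, it also passes from a uniformly tame family $(T_z)$ to $\sum_zw_zT_z$. Suppose $\theta_w-\hat\theta$ is $j$-tame with $j\le r-2$, as it is for $j=0$. Then so are $\nabla L(z,\theta_w)$, $H_w$ and $H_w^{-1}$, and by~\eqref{E:ift} the function $\theta_w-\hat\theta$ is $(j+1)$-tame. Induction proves the claim about $Y_w$.
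\end{proof}

The same rules show that $W_k(w)$ and $\Gamma_k(w)$ are $(r-2)$-tame.

\begin{proof}[Proof of Lemma~\ref{L:diag}]
The sum of $Y_S^k$ over ordered pairs of distinct points is $N^2W_k(w^S)-N(W_k(w^S)+\Gamma_k(w^S))$. Division by $N(N-1)$ gives the first identity. The gradients sum to zero on $S$, so $W_1(w^S)=0$, and the second follows. For even $k$, put $v_z=(H^{-1/2}\nabla L(z,\hat\theta))^{\otimes k}$ and let $\bar v$ be the mean of these tensors. Then $Y_Z(z,z')^k=v_z\cdot v_{z'}$, whence $\Gamma_k=\frac1n\sum_z|v_z-\bar v|^2$. Two real vectors have the same even tensor power exactly when they agree up to sign.
\end{proof}

We shall also use that, for $s\ge1$ and $N\ge2$,
\begin{equation}\label{E:tau}
\frac1{N-1}-\frac1{n-1}=\tau+O(\tau/N),\qquad
\tau\le\frac1N,\qquad \tau N^2\ge\frac{\min(s,N)}2.
\end{equation}

\subsection{Proofs for main results}

\begin{proof}[Proof of Lemma~\ref{L:sample}]\label{P:sample}
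First let $T$ be tame on all of $\{\|w\|_1<2\}$, and let $T_j$ be its mean over all $w^S$ with $|S|=j$. For $z\in S$ and $j\ge2$,
\[
w^{S\setminus z}-w^S=-\frac{e_z-w^S}{j-1}.
\]
These increments have $\ell^1$-norm at most $2/(j-1)$ and average to zero over $z\in S$. Deleting a uniform point from a uniform $j$-set gives a uniform $(j-1)$-set. For $2$-tame $T$, Taylor's formula thus yields $T_{j-1}-T_j=O(j^{-2})$. Since $\sum_{j=N+1}^n1/(j(j-1))=\tau$, we get $T_N=T(w^Z)+O(\tau)$.

If $T$ is $4$-tame, then $\mathcal AT$ is $2$-tame, being built from second partial derivatives of $T$ by weighted sums. Hence $(\mathcal AT)_j=(\mathcal AT)(w^Z)+O(1/j)$. One more term of Taylor's formula gives
\[
T_{j-1}-T_j=\frac{(\mathcal AT)_j}{(j-1)^2}+O(j^{-3})
=\frac{(\mathcal AT)(w^Z)}{j(j-1)}+O(j^{-3}).
\]
Summing over $j$, we obtain $T_N=T(w^Z)+\tau(\mathcal AT)(w^Z)+O(\tau/N)$.

Now let $T$ be tame on $\Omega$ only. Let $\chi(w)\in[0,1]$ be a fixed smooth function of $\iota(w)^2$, equal to $1$ for $\iota\le a/4$ and to $0$ for $\iota\ge a/2$. It is $4$-tame and constant near $w^Z$, so $1-\chi_N=O(\tau/N)$. This bounds the fraction of irregular sets, which is therefore at most $1/2$ for $N\ge N_0$. As $T$ is bounded, it also gives $\Av T=(\chi T)_N+O(\tau/N)$, where $\chi T$ is extended by zero. The first part applies to $\chi T$, which agrees with $T$ near $w^Z$.
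\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:average}]
Lemma~\ref{L:sample} and~\eqref{E:tau} give
\[
\Av\frac{\Gamma_k(w^S)}{N-1}=\frac{\Gamma_k}{n-1}+\tau\Gamma_k+O(\tau/N),\qquad
\Av\frac{\Gamma_1(w^S)^2}{(N-1)^2}=\frac{\Gamma_1^2}{(n-1)^2}+O(\tau/N).
\]
Apply the lemma to $W_k$ as well, substitute in~\eqref{E:diag}, and rescale by~\eqref{E:scale}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:round}]\label{P:round}
Set
\[
\Xi_z(\theta)=\bigl(\nabla L,\ \nabla^2L,\ (\nabla L)^{\otimes k},\ (\nabla L)^{\otimes2k}\bigr)(z,\theta),
\qquad \mu(v)=\sum_zv_z\Xi_z(\theta_v)\quad(v\in\Omega).
\]
By $(R_4)$, each $\Xi_z$ and its first two derivatives are $O(1)$ on $\mathcal B$. Both $W_k(v)$ and $\Gamma_k(v)$ are obtained by contracting the last two components of $\mu(v)$ with copies of $H_v^{-1}$. They are thus smooth functions of $\mu(v)$ on the compact convex set where $|\mu|\le C$ and the second component is symmetric and $\succeq I/(2\kappa)$. Write $W_k(v)=F(\mu(v))$.

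Let $\xi_z=(\Xi_z(\theta_w),D\Xi_z(\theta_w),\Xi_z(\hat\theta))\in\R^q$, where $q$ depends only on $m$ and $k$. The polytope
\[
\Bigl\{x\in[0,1]^Z:\ \sum_zx_z=N,\ \sum_zx_z\xi_z=N\sum_zw_z\xi_z\Bigr\}
\]
contains $Nw$. Fix a vertex $x$. It has at most $q+1$ fractional coordinates, and these sum to an integer $j$. Rounding any $j$ of them up and the others down gives the indicator of a set $S$ with
\begin{equation}\label{E:balance}
|S|=N,\qquad\sum_z(w^S_z-w_z)\xi_z=O(1/N).
\end{equation}

We first analyze an arbitrary such rounding. The last component of~\eqref{E:balance} gives $\iota(w^S)\le a/2+O(1/N)$, so $S$ is regular. By strong convexity, $h=\theta_S-\theta_w$ satisfies $|h|\le2\kappa|\nabla f_S(\theta_w)|=O(1/N)$. Put $b=\sum_z(w_z^S-w_z)\Xi_z(\theta_w)$ and $Q=\sum_zw_zD\Xi_z(\theta_w)$. Taylor's formula and~\eqref{E:balance} yield
\[
\mu(w^S)-\mu(w)=b+Qh+O(N^{-2}).
\]
This is $O(1/N)$, which proves the estimate for $\Gamma_k$. The first component of the left side is zero, so $h=-H_w^{-1}b_1+O(N^{-2})$, where $b_1$ is the first component of $b$. Consequently
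\begin{equation}\label{E:linear}
W_k(w^S)-W_k(w)=\sum_z(w^S_z-w_z)\lambda_z+O(N^{-2}),
\end{equation}
where
\[
\lambda_z=\nabla F(\mu(w))\cdot\bigl(\Xi_z(\theta_w)-QH_w^{-1}\nabla L(z,\theta_w)\bigr).
\]
The number $\lambda_z$ is a linear function of $\xi_z$ and does not depend on the rounding. Hence $\sum_zx_z\lambda_z=N\sum_zw_z\lambda_z$. Now round up the $j$ fractional coordinates with the smallest $\lambda_z$. This cannot increase $\sum_zx_z\lambda_z$, so the sum in~\eqref{E:linear} is at most zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:descent}]
Let $t=c_1s/n$ and $w_z=(1-t\psi_k(z))/n$. These weights sum to one, and $\|w-w^Z\|_1\le t\sigma_k$. The scores are $O(1)$, so for a small constant $c_1$ we have $\iota(w)\le a/2$ by~\eqref{E:iota}, and $0\le w_z\le(1+s/n)/n\le1/N$. Further,
\[
DW_k(w^Z)[w-w^Z]=\sum_zw_z\psi_k(z)=-t\sigma_k^2.
\]
By tameness, $W_k(w)=W_k(w^Z)-t\sigma_k^2+O(t^2\sigma_k^2)$ and $\Gamma_k(w)=\Gamma_k+O(t\sigma_k)$. The set $S$ of Lemma~\ref{L:round} therefore satisfies
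\begin{align*}
\E[Y_S^k]&\le W_k(w^Z)-\frac{\Gamma_k}{N-1}-t\sigma_k^2+O\bigl(t^2\sigma_k^2+t\sigma_k/N+N^{-2}\bigr)\\
&\le\E[X^k]-\tau\Gamma_k-t\sigma_k^2+C\bigl(t^2\sigma_k^2+N^{-2}\bigr),
\end{align*}
by~\eqref{E:diag} and~\eqref{E:tau}. Here $C$ does not depend on $c_1$, and choosing $c_1\le1/(2C)$ proves~\eqref{E:descent}.

Every $w$ admitted in~\eqref{E:relax} has $\|w-w^Z\|_1=2\sum_z(w_z-1/n)_+\le2s/N$. For $s\le cn$ this gives $\iota(w)\le a/2$, and Lemma~\ref{L:round} proves one inequality in~\eqref{E:relax}. The other holds because each $w^S$ is admitted. Finally, by~\eqref{E:diag}, variances and second moments differ by $O(N^{-2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:descent}]
Lemma~\ref{L:diag} gives $\Gamma_2>0$. By~\eqref{E:tau}, the right side of~\eqref{E:descent} is at least $N^{-2}(\Gamma_2\min(s,N)/2-C)$. In the stated range this is positive and $N\ge N_0$.
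\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
If $S$ misses a class, then $\inf f_S=0$ is not attained. So the class frequencies $p_i$ of $S$ are positive. Let $G\le1/K$ be their geometric mean and put $t_i=\log(G/p_i)$. Then $\sum_it_i=0$ and $G=1/\sum_ie^{-t_i}$. The minimizer is $\theta_S=-t$, with Hessian $GI$. Put $\pi_{ij}=\delta_{ij}-1/K$. The influence between points of classes $i$ and $j$ is $-G^{-1}e^{t_i+t_j}\pi_{ij}$. Thus $W_k$ and $\Gamma_k$ are smooth symmetric functions of $t$, which we denote by $W_k[t]$ and $\Gamma_k[t]$, and $Z$ corresponds to $t=0$. For even $k$,
\begin{equation}\label{E:example}
W_k[t]=G^{2-k}\sum_{i,j}\pi_{ij}^k\,e^{(k-1)(t_i+t_j)},\qquad
\E[Y_S]=\frac{m}{K(N-1)}\sum_ie^{t_i}.
\end{equation}
At $t=0$ we have $W_2=m$, and every self-influence equals $-m$. This gives the values of $\Gamma_2$ and $\V[X]$.

(a) Suppose first that $|t|$ is large, and order the classes so that $t_1\ge t_2\ge\cdots$. Then $t_1\ge c|t|$ and $t_2\ge-t_1/m\ge-t_1/2$. Counting only pairs from the first two classes gives
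\[
\E[Y_S^2]\ge K^{-2}e^{t_1+t_2}\ge K^{-2}e^{t_1/2}.
\]
Also $0\le\E[Y_S]\le1$, because $e^{t_i}\le N/K$ and $N\ge K$, and $\E[Y_S^k]\ge\E[Y_S^2]^{k/2}$. Once $|t|$ exceeds a constant $C_0$, the variance and the $k$th moment therefore exceed their values at $Z$, and (a) holds.

Now let $|t|\le C_0$. The row sums of $(\pi_{ij}^k)$ are equal, so $\sum_{i,j}\pi_{ij}^k(t_i+t_j)=0$. In~\eqref{E:example} use $G^{2-k}\ge K^{k-2}$, and use $e^u\ge1+u+cu^2$ for bounded $u$. The diagonal terms then give $W_k[t]\ge W_k[0]+c|t|^2$. Hence
\[
\E[Y_S^k]\ge W_k[0]+c|t|^2-\frac{\Gamma_k+C|t|}{N-1}
\ge W_k[0]-\frac{\Gamma_k}{N-1}-O(N^{-2}).
\]
By~\eqref{E:tau} the right side is $\E[X^k]-\tau\Gamma_k-O(N^{-2})$. Since $\E[Y_S]=O(1/N)$ here, the claim for the variance follows too.

(b) By (a) and~\eqref{E:tau}, $\V[Y_S]\ge\V[X]-C\tau$. On the other hand, $(N/n)^2\V[X]\le\V[X]-N\tau\V[X]$. For large $N$ we get $\V[Y_S]>(N/n)^2\V[X]$, and~\eqref{E:scale} applies.

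(c) If $s_i$ points are deleted from class $i$, then $t_i=(Ks_i-s)/n+O(n^{-2})$. From
\[
W_2[t]=\Bigl(1-\frac2K\Bigr)\sum_ie^{2t_i}+\frac1{K^2}\Bigl(\sum_ie^{t_i}\Bigr)^2
\]
we obtain $W_2[t]=m+(2-3/K)|t|^2+O(|t|^3)$. By symmetry, $\Gamma_2[t]=\Gamma_2+O(|t|^2)$. The squared mean changes by $O(n^{-3})$. Therefore
\[
n^2\bigl(\V[Y_S]-\V[X]\bigr)=(2K-3)\Bigl(K\sum_is_i^2-s^2\Bigr)-s(K-1)(K-2)+O(1/n).
\]
As $\sum_is_i^2\ge s$ and $s\le K/2$, the main term is at least $s(3K/2-2)>0$. For $s=1$ it equals $m^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:power}]\label{P:power}
In this proof constants may depend on $P,\theta^*,d,k,\delta,\alpha$. Let $P_n$ be the empirical measure and put $\gamma=2k/d-\zeta$.

\emph{Step 1: uniform bounds.}
Let $\Lambda(z)$ be the vector of monomials in $z=(x,y)$ of degree at most $4k$. Let $\mathcal C$ consist of the Boolean combinations of three sets $\{Q>0\}$, where each $Q$ is a polynomial of degree at most $4k$. This is a Vapnik--Chervonenkis class indexed by finitely many real parameters. For such a class and fixed $g\in L^2(P)$, the expectation of $\sup_{A\in\mathcal C}|(P_n-P)(g1_A)|$ is $O(n^{-1/2})$; see \cite[Section~2.6 and Theorem~2.14.1]{VW}. By Markov's inequality and the moment assumption, for large $n$ we have with probability at least $1-\alpha$
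\begin{equation}\label{E:event}
\sup_{A\in\mathcal C}|(P_n-P)(\Lambda1_A)|\le Cn^{-1/2},\qquad
P_n|\Lambda|\le C,\qquad\max_{z\in Z}|\Lambda(z)|\le n^{1/4}.
\end{equation}
We work on this event.

Let $|S|\ge\delta n/2$, and let $\mu_S$ and $\Sigma_S$ be the means of $\Lambda$ and $xx^T$ on $S$. Then $|\mu_S|\le C$. By compactness and Fatou's lemma there is $c>0$ with $P(|v^Tx|\le c)\le\delta/8$ for all unit vectors $v$. By~\eqref{E:event}, at least half of $S$ lies outside each of these slabs. So $\Sigma_S\succeq(c^2/2)I$, and the minimizer $\theta_S$ is bounded. Condition $(U_d)$ implies $P(y=\theta x)=0$ for every $\theta$. The same argument, applied to $|y-\theta x|^2|x|^2$ for bounded $\theta$, thus bounds the mean on $S$ of
\[
-Y_S(z,z)=|y-\theta_Sx|^2\,x^T\Sigma_S^{-1}x
\]
from below. This mean is $\tr V$, where $V$ is the $m\times m$ second moment matrix of $H_S^{-1/2}\nabla L(z,\theta_S)$ on $S$. Since $W_2=\tr(V^2)\ge(\tr V)^2/m$ and $W_k\ge W_2^{k/2}$, we get $W_k(w^S)\ge c$.

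\emph{Step 2: the effect of a move.}
We have $W_k(w^S)=F(\mu_S)$ for a rational function $F$ whose denominator is a power of $\det\Sigma_S$, and similarly for $\Gamma_k(w^S)$ and $\Gamma_1(w^S)$. By~\eqref{E:diag}, $\log T(S)$ is a function of $(\mu_S,1/(N-1))$ that reduces to $\log F$ when the second argument is zero. By Step~1 it has bounded derivatives of orders $0,1,2$ within a fixed distance of the arguments that occur for large $n$. For $|S|=N\ge\delta n$ define
\[
\varphi(z)=\nabla\log F(\mu_S)\cdot(\Lambda(z)-\mu_S),\qquad h=\varphi-\gamma.
\]
These polynomials have bounded coefficients, and $\varphi$ has mean zero on $S$. Deleting or returning $z$ changes $\mu_S$ by $\mp(\Lambda(z)-\mu_S)/(N\mp1)=O(n^{-3/4})$, and it changes $1/(N-1)$ by $O(n^{-2})$. Hence
\begin{equation}\label{E:move}
\begin{aligned}
\Phi(S\setminus z)-\Phi(S)&=-h(z)/N+O(n^{-3/2})&&(z\in S),\\
\Phi(S\cup z)-\Phi(S)&=h(z)/N+O(n^{-3/2})&&(z\in Z\setminus S).
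\end{aligned}
\end{equation}
Let $\eta$ be the least nonnegative number such that $h\le\eta$ on $S$ and $h\ge-\eta$ on $Z\setminus S$. We shall show that $\eta\ge c\zeta$.

\emph{Step 3: dilation.}
Replace each $y$ by $\theta^*x+t(y-\theta^*x)$. This multiplies $\theta_S-\theta^*$ and all residuals by $t$, and hence $W_k$ by $t^{2k}$. Differentiating $\log F(\mu_S)$ at $t=1$ shows that $\mathcal Dh$ has mean $2k$ on $S$, where $\mathcal D=(y-\theta^*x)\cdot\nabla_y$. The polynomial $J=\mathcal Dh+d\,h$ therefore satisfies
\begin{equation}\label{E:euler}
\frac1n\sum_{z\in S}J(z)=\frac Nn(2k-d\gamma)\ge\delta d\zeta.
\end{equation}
Let $A=\{h<-\eta\}\cup\{h\le\eta,\ J>0\}$, a member of $\mathcal C$. Sample points with $h<-\eta$ belong to both $S$ and $A$, and those with $h>\eta$ to neither. At the other points $J1_A=\max(J,0)$. So $J1_S\le J1_A$ on $Z$. As $J$ has bounded coefficients and degree at most $4k$, equations~\eqref{E:event} and~\eqref{E:euler} give
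\begin{equation}\label{E:lower}
P(J1_A)\ge\delta d\zeta-Cn^{-1/2}.
\end{equation}

For an upper bound, condition on $(x,R)$ and put $g(t)=h(x,\theta^*x+tR)$. Along this ray $J=tg'+d\,g$, so $t^{d-1}J=(t^dg)'$. The variable $U^{1/d}$ has density $d\,t^{d-1}$ on $(0,1)$. The values of $t\in(0,1)$ for which the point lies in $A$ are described by three polynomials of degree at most $4k$, so they form $O(k)$ maximal intervals. An interval with endpoints $t_1<t_2$ contributes
\[
d\bigl(t_2^dg(t_2)-t_1^dg(t_1)\bigr)
\]
to the conditional expectation of $J1_A$. By continuity $g(t_2)\le\eta$. Also $t_1=0$ or $g(t_1)\ge-\eta$, since otherwise the interval would extend to the left. Each contribution is thus at most $2d\eta$, and $P(J1_A)\le C\eta$. Together with~\eqref{E:lower}, this gives $\eta\ge c\zeta$ once $\zeta\sqrt n$ exceeds a constant.

\emph{Step 4: the search.}
By~\eqref{E:move} and the definition of $\eta$, some move lowers $\Phi$ by at least $\eta/N-O(n^{-3/2})$. This is at least $c\zeta/n$ once $\zeta\sqrt n$ exceeds a larger constant. On sets of size at least $\delta n/2$, the values of $\Phi$ lie in an interval of length $O(1)$. The search therefore reaches a size below $\delta n$ within $O(n/\zeta)$ moves. Sizes change by one, so every intermediate size occurs. Each visited set has $\Phi(S)\le\Phi(Z)$, which is~\eqref{E:power}.

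\emph{Step 5: optimality.}
Let $x=1$ and let $y$ be uniform on the unit ball of $\R^d$. Then $(U_d)$ holds with $\theta^*=0$ and $R$ uniform on the sphere, and the matrix $V$ of Step~1 is the covariance matrix of $y$ on $S$. By the uniform bound of Step~1, every ball of radius $t$ has empirical mass at most $t^d+o(1)$, uniformly and in probability. For $\beta=|S|/n\ge\delta$, the balls about the mean of $S$ give
\[
\tr V\ge\int_0^{\beta^{1/d}}2t\,(1-t^d/\beta)\,\mathrm dt-o(1)=\frac{d}{d+2}\,\beta^{2/d}-o(1).
\]
Hence $\V[Y_S]=\tr(V^2)+O(1/n)\ge\beta^{4/d}d/(d+2)^2-o(1)$, while $\V[X]\to d/(d+2)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:mix}]
Fix $x$ and let $g$ be the conditional density of $y-\theta^*x$. A normal density $g_j$ with mean $b$ and standard deviation $\nu$ satisfies
\[
ug_j'(u)/g_j(u)=u(b-u)/\nu^2\le b^2/(4\nu^2).
\]
For each component the right side is at most $d-1$. Thus $g_R(u)=((d-1)g(u)-ug'(u))/d$ is nonnegative, and it integrates to one. Give $R$ this conditional density. The density of $U^{1/d}R$ at $u>0$ is then
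\[
u^{d-1}\int_u^\infty d\,v^{-d}g_R(v)\,\mathrm dv
=-u^{d-1}\int_u^\infty\bigl(v^{1-d}g(v)\bigr)'\,\mathrm dv=g(u),
\]
and likewise at $u<0$. All moments of $y$ are finite, so $(U_d)$ holds.
\end{proof}

\end{document}
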